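# CAUSAL CONTEXTUAL BANDITS ON TREES: COMBINING TARGETED AND STANDARD INTERACTIONS REPLACES SIZE BY HEIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the causal contextual bandits of Subramanian & Ravindran (2022), each training round is either a standard interaction with a random user or an intervention targeted at a chosen context. We ask how much the combination is worth, compared with the better of the two modes alone, and show that the gain can be exponential. Let the causal graph be a tree of height $h$ with $n$ targetable variables, bounded in-degree and bounded alphabets. An agent confined to either mode needs $n^{\Omega(1)}$ rounds to reach small constant regret. An agent using both reaches regret $\varepsilon$ in $(h/\varepsilon)^{O(1)}$ rounds, for all mechanisms and without knowing the context distribution. On some trees this is a gap between $\Omega(n/\log n)$ and $\mathrm{polylog}(n)$ rounds. We also show that the minimax regret at large budgets $T$ is $\Theta(\sqrt{h/T})$ on every such tree, against $\Theta(\sqrt{n/T})$ without targeting.

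## 1 INTRODUCTION

A contextual bandit agent learns a map from contexts to actions, often through costly experiments. Subramanian & Ravindran (2022) give this agent a causal graph, auxiliary variables that are visible only in training, and the option of choosing the context of an experiment. Their algorithm spends a fraction $\alpha$ of its rounds on standard interactions and the rest on targeted ones. Their regret bound, however, counts only the standard rounds, and it has one term for each auxiliary variable. This leaves open what the two modes can achieve together. In particular, can the agent use far fewer experiments than there are mechanisms to learn?

**A motivating example.** A software product has $n$ configuration settings. Settings affect components, components affect subsystems, and the top subsystems determine which support action helps a customer. An instrumented test reports the state of every component, but after deployment only the settings are visible.

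A random customer has few unusual settings, so a test on that customer says little about most of them. A test on a chosen configuration can exercise an unusual setting in every component at once. But it says nothing about which combinations customers actually use, and there are too many combinations to try.

**Our framework.** We keep the interaction protocol of Subramanian & Ravindran (2022) and take the graph to be a tree directed toward the reward. The mechanisms are arbitrary, and no probability is assumed to be bounded away from zero. At the budgets we consider, a typical user may have many feature values that appeared in no standard round.

### 1.1 CONTRIBUTIONS

- We give an algorithm whose number of rounds is polynomial in the height of the tree (Theorem 3.1).
- We sharpen this bound when the context distribution is known (Theorem 3.2), and find the minimax rate at large budgets (Theorem 3.3).
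- We prove that the dependence on height is necessary, that either mode alone must pay for the size of the tree, and that small depth does not suffice outside trees (Section 4).

Table 1: Minimax number of rounds for expected regret $\varepsilon<1/240$, with binary variables and bounded in-degree.

| Available to the agent | Rounds |
|---|---|
| Standard interactions only | $\Theta(n/\varepsilon^2)$ |
| Targeted interventions only | $n^{\Omega(1)}$ on every tree, and $\Omega(n/\log n)$ on some trees with $h=O(\log n)$ |
| Both | Between $\Omega(h/\varepsilon^2)$ and $(h/\varepsilon)^{O(1)}$, and $\Theta(h/\varepsilon^2)$ as $\varepsilon\to0$ |
| Targeting, with known context distribution | Between $\Omega(h/\varepsilon^2)$ and $O(h^2/\varepsilon^2)$ |

### 1.2 RELATED WORK

The closest work is Shahverdikondori et al. (2026). For $\kappa$ contexts with unrelated rewards, they show that targeting improves regret by a factor of up to $\Theta(\kappa^{1/4})$. They also show that neither mode alone is optimal when the context distribution is unknown. They assume a budget large enough to see every context, and they leave richer causal structures as a future direction. Brunskill et al. (2026) obtain gains of up to the square root of the dimension for linear rewards with known features. When the context distribution is unknown, their guarantee uses a number of context samples linear in the number of contexts. In our setting no features are known, there are at least $2^n$ contexts, and the whole budget can be polylogarithmic in $n$.

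Covering interventions (Acharya et al., 2018) also test many mechanisms in one round. Sawarni et al. (2023) use them to obtain regret $\tilde O(\sqrt{n/T})$ in non-contextual causal bandits with $n$ variables, for $T\gtrsim n^3$. Their agent can set internal variables directly, whereas ours can only choose the leaves.

Several of our tools have precedents. Lemma A.2 is a form of the tensorization of maximal correlation (Witsenhausen, 1975). Crossover moves appear in population Monte Carlo (Liang & Wong, 2000), and our repeated use of them was suggested by the spread lemma (Alweiss et al., 2021). Running several chains from a common hub is due to Besag & Clifford (1989). Theorem 3.2 uses volume sampling (Dereziński & Warmuth, 2017) in a leaves-to-root scheme resembling that of Haberstich et al. (2021). The replay argument for Theorem 3.3 is related to Kalyanakrishnan et al. (2025).

## 2 FORMALISM

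The environment is a causal model over an action $X$, a reward $Y\in[0,1]$, main contexts $\mathcal C^{tar}$ and auxiliary contexts $\mathcal C^{other}$. The agent knows the graph $\mathcal G$ but none of the conditional distributions. We write $c$ for a value of $\mathcal C^{tar}$ and $P$ for its distribution. We assume that $P$ has full support, so that every context can be targeted.

Each of the $T$ training rounds takes one of two forms.

- *(Standard interaction)* The environment draws $c\sim P$, and the agent then picks an action $x$.
- *(Targeted intervention)* The agent picks both $c$ and $x$.

In both cases the agent sees $Y$ and $\mathcal C^{other}$, drawn given $do(x)$ and $c$. After training it returns a policy $\hat\phi$. With $f(c,x)=\mathbb E[Y\mid do(x),c]$, its simple regret is

$$\text{Regret}=\sum_c P(c)\Big[\max_x f(c,x)-f(c,\hat\phi(c))\Big].$$

Table 2: Summary of key notation.

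| Symbol | Meaning |
|---|---|
| $n$, $N_X$ | number of main variables, and number of actions |
| $k\ge2$ | number of values of each context variable |
| $PA_V$ | parents of $V$ other than $X$ |
| subtree of $V$ | $V$ together with its ancestors among the contexts |
| $\mathcal C_V$ | main variables in the subtree of $V$ |
| $\mathrm{ht}(V)$, $h$ | length of a longest path to $V$ avoiding $X$, and $h=\mathrm{ht}(Y)$ |
| $m_V(c)$ | distribution of $V$ given $c$, which depends only on $\mathcal C_V$ |
| $\mathrm{TV}$ | total variation distance |
| $\Gamma_\delta$ | distributions on $k$ values with entries that are multiples of $1/\lceil k/\delta\rceil$ |

For $\delta\le1$, every distribution can be rounded to $\Gamma_\delta$ with TV error at most $\delta$, and $|\Gamma_\delta|\le(3k/\delta)^k$.

### 2.1 ASSUMPTIONS

There are no unobserved confounders, $Y$ is the only child of $X$, and $Y$ has no children. We also assume the following.

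**(A)** Main variables have no parents. After $X$ is removed, every context variable has exactly one child, and each variable in $\mathcal C^{other}\cup\{Y\}$ has between $2$ and $d$ parents.

The lower limit of two is a normalization. An auxiliary variable with fewer parents can be ignored, which sums it out and leaves a smaller tree.

Under (A), $P$ is a product distribution, $n\le d^h$, and there are fewer than $n$ auxiliary variables. Variables of equal height have disjoint subtrees. One targeted round therefore gives an independent draw of *every* variable of a given height, each at its own chosen context.

## 3 SOLUTION APPROACH

### 3.1 ALGORITHM (CROSS_CCB)

Given $\varepsilon\in(0,1)$, set

$$\eta=\frac{\varepsilon^2}{256d^2k^2h},\qquad \gamma=\Big(\frac{\eta}{nk}\Big)^6,\qquad R=\lceil\log_2(nk)\rceil,\qquad J=\Big\lceil\eta^{-2}\ln\frac{2^k}{\gamma}\Big\rceil,$$

$$B=|\Gamma_\eta|^d,\qquad L=k+\Big\lceil(R+1)\ln\frac B\gamma\Big\rceil,\qquad \delta=\frac{\eta^2}{64hL^2},\qquad N=\Big\lceil\delta^{-2}\ln\frac{n2^k|\Gamma_\delta|^d}{\gamma}\Big\rceil.$$

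Let $T_0=\lceil C_0k^dN_X\ln(2N_X)/\varepsilon^2\rceil$, where $C_0$ is a large absolute constant. The algorithm uses two procedures.

**Procedure Fit$(Q)$.** The input is a known product distribution $Q$ with full support. The output is an estimate $\psi_V(c)\in\Gamma_\delta$ of each $m_V(c)$. For main $V$, set $\psi_V=m_V$, which is a point mass.

Process the auxiliary variables by increasing height. For each value $u$ taken by $\psi_{PA_V}=(\psi_W)_{W\in PA_V}$:

1. Target $N$ independent contexts on $\mathcal C_V$ drawn from $Q(\cdot\mid\psi_{PA_V}=u)$.
2. Round the empirical distribution of $V$ to $\Gamma_\delta$.
3. Use the result as $\psi_V(c)$ whenever $\psi_{PA_V}(c)=u$.

Variables of equal height share their rounds, so Fit takes at most $h|\Gamma_\delta|^dN$ rounds.

**Procedure Cross$(c,S,\text{batch})$.** Here $c$ is a context on $\mathcal C_V$, and $S$ is a function of such contexts. A *batch* is a list of $R$ donor contexts $\tilde c^1,\dots,\tilde c^R$. A *mask* is a subset of $\mathcal C_V$, and applying it overwrites those coordinates with a donor's values.

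For $r=1,\dots,R$, use donor $r$ and apply a mask chosen uniformly among those that leave the value of $S$ unchanged. The empty mask always qualifies. Return the final context. This procedure uses no training rounds.

Each batch also defines a product distribution $Q$, with marginals

$$Q_i(z)\ \propto\ 2^{-R}+\sum_{r=1}^R2^{r-1-R}\,\mathbf 1[\tilde c^r_i=z].\tag{1}$$

---

**Algorithm 1a:** Training phase of Cross_CCB

1. *(Phase 1: standard)* Play $T_0$ rounds with uniformly random actions. Let $\hat r(x,z)$ be the mean reward seen with action $x$ and $PA_Y=z$, or $0$ if there is no such round.
2. For each *stage* $j=1,\dots,h-1$ and each $a=0,\dots,J$, record the contexts of $R$ further standard rounds as batch $(j,a)$.
3. *(Phase 2: targeted)* For each $j$ and each $a\ge1$, run Fit on the distribution (1) of batch $(j,a)$. Call the output $\psi^{j,a}$.
4. Store an independent random seed for each auxiliary $V$, each $a$ and each step of Cross. The seeds choose the masks below, so the final policy is deterministic.

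---

**Algorithm 1b:** Evaluation phase of Cross_CCB

For main $V$, set $\hat m_V=m_V$. For auxiliary $V$ of height $j$, let $S_V$ be the function $(\hat m_W)_{W\in PA_V}$, and define $\hat m_V(c)$ as follows.

1. Compute the *hub* $c^*=\mathrm{Cross}(c,S_V,\text{batch }(j,0))$.
2. Compute $c^a=\mathrm{Cross}(c^*,S_V,\text{batch }(j,a))$ for $a=1,\dots,J$.
3. Round $\frac1J\sum_{a=1}^J\psi_V^{j,a}(c^a)$ to $\Gamma_\eta$.

**Result:**
$$\hat\phi(c)=\arg\max_x\sum_z\hat r(x,z)\prod_{W\in PA_Y}\hat m_W(c)(z_W).\tag{2}$$

---

**Intuition behind the algorithm.** Fit is accurate on all but an exponentially small part of $Q$. But $Q$ is built from $O(\log n)$ users, so it can be far from $P$, and a new user may lie where Fit is inaccurate. Cross replaces the user by a patchwork of donors that gives the same predictions for the parents of $V$. Only a few bits have to be preserved, so the patchwork is typical enough under $Q$ for Fit to apply.

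The replacement discards information at every auxiliary variable. We show that all variables of one height together lose only $O(\eta)$ in squared error, however many of them there are.

### 3.2 REGRET BOUNDS

The following results assume (A) and hold uniformly over models. Implicit constants in their statements are absolute.

**Theorem 3.1.** *Cross_CCB has expected regret at most $\varepsilon$. It uses*

$$\Big(\frac{kdh}{\varepsilon}\Big)^{O(1)}+O\Big(\frac{k^dN_X\ln(2N_X)}{\varepsilon^2}\Big)\ \text{ standard rounds and }\ \Big(\frac{kdh}{\varepsilon}\Big)^{O(kd)}\ \text{ targeted rounds.}$$

*Proof sketch.* A martingale argument gives the exponential tail for Fit, and a change of measure transfers it to the output of Cross. Since Cross is reversible, $\hat m_V(c)$ is then close to the conditional distribution of $V$ given the hub. Tensorization bounds the information lost at each height. Appendix A gives the full proof.

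For the next two results, write $\beta_T=\sqrt{k^dN_X\ln(2N_X)/T}$.

**Theorem 3.2.** *If $P$ is known, then for every $T$ there is an agent that uses only targeted interventions and has*
$$\mathbb E[\text{Regret}]=O\Big(dh\sqrt{k^{2d+1}/T}+\beta_T\Big).$$

**Theorem 3.3.** *If $P$ is unknown and $T$ exceeds a threshold depending only on $\mathcal G$ and $k$, there is an agent with*
$$\mathbb E[\text{Regret}]=O\Big(d\sqrt{hk^{d+1}/T}+\beta_T\Big).$$

These are proved in Appendices B and C.

**Discussion.** Fix $k,d,N_X$ and take a balanced tree, so that $h=O(\log n)$. The bound of Subramanian & Ravindran (2022) has $\Theta(n)$ terms, each of order at least $T^{-1/2}$. Theorem 3.1 reaches any constant regret in $\mathrm{polylog}(n)$ rounds. When $P$ is known, Theorem 3.2 gives regret $O(\log n/\sqrt T)$ at every budget.

## 4 COMPARISON WITH ALL OTHER AGENTS

We evaluate these guarantees through lower bounds. In this section $k=N_X=2$. The proofs are in Appendix D.

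### 4.1 TREES

**Theorem 4.1.** *Let $\mathcal G$ satisfy (A). For every agent with budget $T$, some model on $\mathcal G$ forces expected regret at least:*

*(a) $\frac1{240}\min\{1,\sqrt{h/T}\}$, even if $P$ is known;*

*(b) $\frac1{240}\min\{1,\sqrt{n/T}\}$ if the agent uses only standard interactions, even if $P$ is known;*

*(c) $\frac1{240}$ if the agent uses only targeted interventions, $P$ is unknown, and $T\le\frac13n^{1/(11\ln d)}$.*

*Moreover, there are arbitrarily large trees with $d=2$ and $h\le4\log_2n$ on which (c) holds for all $T\le n/(8\log_2n)$.*

On these last trees, either mode alone needs $\Omega(n/\log n)$ rounds, while Cross_CCB needs $\mathrm{polylog}(n)$. For bounded $d$, part (a) matches Theorem 3.3. Part (b) is also tight, by the usual analysis of add-one estimates (see Bhattacharyya et al., 2021), which we recall in Appendix D.3.

### 4.2 OTHER SHALLOW GRAPHS

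**Proposition 4.2.** *For every power of two $m\ge2$, there is a graph with $O(m)$ variables, paths of length $O(\log m)$, independent main variables and at most two context parents per variable, on which every agent has worst-case expected regret at least $\frac1{240}\min\{1,\sqrt{m/T}\}$.*

## 5 CONCLUSION AND FUTURE DIRECTIONS

On causal trees with bounded tables, size determines the cost of learning from standard interactions. Once targeting is added, height determines that cost up to a polynomial. Targeting alone cannot achieve this.

Our results count rounds and do not bound computation: Cross_CCB, as written, takes time exponential in $n$. Its sample exponent also grows with $k$, which Theorem 3.2 avoids when $P$ is known. We do not know whether these two costs can be removed, or whether the rate $\sqrt{h/T}$ is attainable at every budget.

## REFERENCES

J. Acharya, A. Bhattacharyya, C. Daskalakis, S. Kandasamy. Learning and testing causal models with interventions. *NeurIPS*, 2018.

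R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

J. Besag, P. Clifford. Generalized Monte Carlo significance tests. *Biometrika*, 1989.

A. Bhattacharyya, S. Gayen, E. Price, N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow-Liu. *STOC*, 2021.

E. Brunskill, I. Karmarkar, Z. Li. Active learning for stochastic contextual linear bandits. *AISTATS*, 2026. arXiv:2605.24803.

M. Dereziński, M. Warmuth. Unbiased estimates for linear regression via volume sampling. *NeurIPS*, 2017.

C. Haberstich, A. Nouy, G. Perrin. Active learning of tree tensor networks using optimal least-squares. arXiv:2104.13436, 2021.

S. Kalyanakrishnan, S. Shah, S. K. Guguloth. A view of the certainty-equivalence method for PAC RL as an application of the trajectory tree method. *AAAI*, 2025.

F. Liang, W. H. Wong. Evolutionary Monte Carlo: applications to $C_p$ model sampling and change point problem. *Statistica Sinica*, 2000.

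A. Sawarni, R. Madhavan, G. Sinha, S. Barman. Learning good interventions in causal graphs via covering. *UAI*, 2023. arXiv:2305.04638.

M. Shahverdikondori, J. Etesami, N. Kiyavash. Active context selection improves simple regret in contextual bandits. arXiv:2605.20040, 2026.

C. Subramanian, B. Ravindran. Causal contextual bandits with targeted interventions. *ICLR*, 2022.

H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 1975.

## A APPENDIX: PROOF OF THEOREM 3.1

### A.1 TWO GENERAL LEMMAS

**Lemma A.1.** *Compute $\hat r$ from $T_0$ rounds with contexts from $P$ and uniform actions. For any distribution-valued estimates $\hat m_W$, the policy (2) satisfies*
$$\mathbb E[\text{Regret}]\le2\sum_{W\in PA_Y}\mathbb E\,\mathrm{TV}(\hat m_W(c),m_W(c))+O(\beta_{T_0}),$$
*where $c\sim P$ is independent of training.*

*Proof.* Let $r(x,z)$ be the true mean reward, and put $\Delta_z=\max_x|\hat r(x,z)-r(x,z)|$. For every action, the objective in (2) differs from $f(c,x)$ by at most
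$$\sum_{W\in PA_Y}\mathrm{TV}(\hat m_W(c),m_W(c))+\sum_z\mathbb P(PA_Y=z\mid c)\,\Delta_z.$$
The regret at $c$ is at most twice this quantity.

Let $p_z=\mathbb P(PA_Y=z)>0$ and $\tau=T_0p_z/N_X$. We claim that $\mathbb E\Delta_z=O(\sqrt{\ln(2N_X)/\tau})$. This is trivial if $\tau\le16\ln(2N_X)$. Otherwise, Chernoff's bound shows that every action is seen with $z$ at least $\tau/2$ times, except with probability $N_Xe^{-\tau/8}\le e^{-\tau/16}$. The maximal inequality for sub-Gaussian variables then gives the claim. Finally, $\sum_z\sqrt{p_z}\le k^{d/2}$. ∎

**Lemma A.2.** *Let $(I_1,Z_1),\dots,(I_s,Z_s)$ be independent pairs, with each $Z_i$ finite-valued. Suppose that for each $i$ the conditional distribution of $Z_i$ given $I_i$ lies almost surely in a fixed set of TV diameter at most $\rho$. Then every $[0,1]$-valued function $G$ satisfies*
$$\mathrm{Var}\big(\mathbb E[G(Z_1,\dots,Z_s)\mid I_1,\dots,I_s]\big)\le\rho/4.$$

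*Proof.* We may assume $\rho<1$. On $L^2(Z_i)$, define $A_ig=\mathbb E[\,\mathbb E[g(Z_i)\mid I_i]\mid Z_i]$. This operator is self-adjoint and positive semidefinite, and it fixes constants. By hypothesis, the oscillation $\max-\min$ of $A_ig$ is at most $\rho$ times that of $g$. Hence the eigenvalues of $A_i$ on mean-zero functions lie in $[0,\rho]$.

The eigenvalues of $\bigotimes_iA_i$ are products of those of the $A_i$, so the same bound holds for it. By independence, the variance in the lemma is the quadratic form of $\bigotimes_iA_i$ at $G-\mathbb EG$. It is therefore at most $\rho\,\mathrm{Var}(G)\le\rho/4$. ∎

### A.2 BOUNDING THE ERROR OF FIT

**Lemma A.3.** *With probability at least $1-\gamma$, the output of Fit$(Q)$ satisfies, for every auxiliary $V$,*
$$Q\{c:\mathrm{TV}(\psi_V(c),m_V(c))>\eta\}\le2^k4^{-L}.$$

*Proof.* Let $p_{U,u}$ be the distribution of $U$ given $\psi_{PA_U}=u$ when $c\sim Q$. Fit sees $N$ independent draws from it. Apply Hoeffding's inequality with a union bound over $U$, $u$ and subsets of values. Except with probability $n|\Gamma_\delta|^d2^ke^{-2N\delta^2}\le\gamma$, all empirical distributions have TV error at most $\delta$. After rounding,
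$$\mathrm{TV}(p_{U,u},\psi_U(c))\le2\delta\quad\text{whenever }\psi_{PA_U}(c)=u.\tag{3}$$

Fix functions $\psi$ satisfying (3), an auxiliary $V$, and a set $A$ of its values. Draw $c\sim Q$ and generate the auxiliary variables from the true mechanisms.

*A martingale.* List the auxiliary variables in the subtree of $V$ by decreasing height, as $U_1=V,U_2,\dots,U_s$. Set $\mathcal B_0=\{V\}$, and obtain $\mathcal B_t$ from $\mathcal B_{t-1}$ by replacing $U_t$ with its parents. Let $\mathcal F_t$ be generated by $(\psi_U(c))_{U\in\mathcal B_t}$. This is a filtration, because $\psi_U$ is a function of $\psi_{PA_U}$. Put $M_t=\mathbb P(V\in A\mid\mathcal F_t)$. Then $M_s=m_V(c)(A)$, and (3) gives $|M_0-\psi_V(c)(A)|\le2\delta$.

Given $\mathcal F_t$, the subtrees of the members of $\mathcal B_t$ are independent. They affect $V$ only through the values of those members. Step $t+1$ changes the conditional distribution of $U_{t+1}$ by at most $4\delta$, by (3), and leaves the other members alone. Thus $|M_{t+1}-M_t|\le4\delta$.

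Suppose $U_{t+1},\dots,U_{t'}$ have equal height. Then they all belong to $\mathcal B_t$. Apply Lemma A.2 conditionally on $\mathcal F_t$, with $\rho=4\delta$. The information is $\psi_{PA_U}(c)$ for these variables and is trivial for the other members. We get $\mathbb E[(M_{t'}-M_t)^2\mid\mathcal F_t]\le\delta$. Summing over heights, by orthogonality of martingale increments,
$$\mathbb E[(M_s-M_t)^2\mid\mathcal F_t]\le h\delta\quad\text{for every }t.$$

*The tail.* We use the John–Nirenberg stopping argument. By Kolmogorov's maximal inequality, after any stopping time the martingale moves a further distance $2\sqrt{h\delta}$ with conditional probability at most $1/4$. So $L$ successive moves of this size occur with probability at most $4^{-L}$. Each move overshoots by at most $4\delta$. Outside this event,
$$|m_V(c)(A)-\psi_V(c)(A)|\le L\big(2\sqrt{h\delta}+4\delta\big)+2\delta\le8L\sqrt{h\delta}=\eta.$$
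A union bound over $A$ completes the proof. ∎

### A.3 PROPERTIES OF CROSS

In this subsection all contexts and distributions are restricted to $\mathcal C_V$.

**Lemma A.4.** *Let $S$ be a fixed function with at most $B$ values. Draw the starting context and the donors independently from $P$.*

*(a) With the donors averaged out, Cross is a Markov kernel that is reversible with respect to $P$.*

*(b) Let $Q$ be given by (1). Let $E$ be a random set of contexts which, given the donors, is independent of the starting context and the seeds. If $Q(E)\le2^k4^{-L}$ always, then the output of Cross lies in $E$ with probability at most $(R+1)\gamma$.*

*Proof.* For a pair $p=(c,\tilde c)$ and a mask $\omega$, let $\sigma_\omega p$ be the pair obtained by swapping the coordinates in $\omega$. These maps preserve $P\otimes P$, since $P$ is a product. They compose by symmetric difference of masks.

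Partition the masks into at most $B$ classes according to the value of $S$ on the first component of $\sigma_\omega p$. Let $\zeta(p)$ be the fraction of masks in the class of the empty mask. These are the masks allowed by Cross. The composition rule shows that
$$\zeta(\sigma_\omega p)\text{ is the fraction of masks in the class of }\omega.\tag{4}$$

(a) In one step, the probability of seeing the pair $p$ and choosing an allowed mask $\omega$ is
$$(P\otimes P)(p)\,2^{-|\mathcal C_V|}/\zeta(p).$$
The mask $\omega$ is also allowed at $\sigma_\omega p$, and by (4) this probability is the same there. So the contexts before and after one step are exchangeable. One step is therefore reversible, and so are $R$ steps.

(b) By (4), the average of $1/\zeta(\sigma_\omega p)$ over all masks equals the number of classes. Invariance of $P\otimes P$ gives $\mathbb E[1/\zeta]\le B$. At every step, the current context and its donor have distribution $P\otimes P$. By Markov's inequality, all $R$ steps have $\zeta\ge\gamma/B$, except with probability $R\gamma$.

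Now condition on the starting context $c$, the donors and $E$. A mask sequence with $\zeta\ge\gamma/B$ throughout is at most $(B/\gamma)^R$ times as likely under Cross as under unconstrained uniform masks. Under uniform masks the output coordinates are independent, and coordinate $i$ equals $z$ with probability
$$2^{-R}\mathbf 1[c_i=z]+\sum_r2^{r-1-R}\mathbf 1[\tilde c_i^r=z]\le(1+1/n)\,Q_i(z).$$
Here we used that the normalizer in (1) is at most $1+k2^{-R}\le1+1/n$. So this output distribution is at most $eQ$ pointwise.

Altogether, the probability of ending in $E$ is at most $R\gamma+e(B/\gamma)^R2^k4^{-L}$. By the choice of $L$, this is at most $(R+1)\gamma$. ∎

### A.4 BOUNDING THE ERROR AT ONE VARIABLE

Draw an evaluation user independently of training. This consists of $c\sim P$ and values for all auxiliary variables. For the rest of Appendix A, a variable's name also denotes its value for this user.

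In each run of Fit, assign to an auxiliary variable $U$ the randomness that selects its contexts, together with the noise in its subtree during its rounds. Assign to $U$ its seeds as well. These sources are independent for different $U$: variables of equal height have disjoint subtrees, and variables of different heights use different rounds.

For auxiliary $V$, let $\Omega_V$ collect the following from stages $1,\dots,\mathrm{ht}(V)$:

- the $\mathcal C_V$-coordinates of the donors;
- the randomness assigned to variables in the subtree of $V$, where the seeds of $U$ belong to stage $\mathrm{ht}(U)$.

For main $V$, let $\Omega_V$ be empty. Then $\Omega_V$ determines the function $\hat m_V$. Because $P$ is a product, we have:

**(Ind)** For variables with disjoint subtrees, the collections ($\Omega_V$, evaluation values in the subtree of $V$) are independent.

For auxiliary $V$, put $I_V=((\Omega_W)_{W\in PA_V},c^*)$, where $c^*$ is the hub used in computing $\hat m_V(c)$. Call $V$ *good* if
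$$\mathrm{TV}\big(\hat m_V(c),\,\mathbb P(V\in\cdot\mid I_V)\big)\le3\eta.$$

**Lemma A.5.** *Each auxiliary $V$ is good with probability at least $1-\eta/n$. Also, $V$ and $\hat m_V(c)$ are independent given $I_V$.*

*Proof.* Let $j=\mathrm{ht}(V)$ and condition on $(\Omega_W)_{W\in PA_V}$. This fixes $S_V$, which has at most $B$ values. It reveals nothing about stage $j$ or the evaluation user.

By Lemma A.4(a), $c^*$ has distribution $P$ on $\mathcal C_V$. By reversibility, given $c^*$, the restriction of $c$ to $\mathcal C_V$ has the same distribution as each of the conditionally independent contexts $c^1,\dots,c^J$. Hence
$$\mathbb P(V\in\cdot\mid I_V)=\mathbb E[m_V(c)\mid I_V]=\mathbb E[m_V(c^a)\mid I_V].$$
By Hoeffding's inequality, $\frac1J\sum_am_V(c^a)$ is within $\eta$ of this distribution, except with probability $2^ke^{-2J\eta^2}\le\gamma$.

For each $a$, apply Lemma A.4(b) to the set where $\psi_V^{j,a}$ has error greater than $\eta$. Replace this set by the empty set if its $Q$-mass exceeds $2^k4^{-L}$, which has probability at most $\gamma$ by Lemma A.3. It follows that $\psi_V^{j,a}(c^a)$ is within $\eta$ of $m_V(c^a)$, except with probability $(R+2)\gamma$.

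Rounding adds at most $\eta$. So $V$ fails to be good with probability at most $(1+J(R+2))\gamma$. With $y=nk/\eta$, we have $J\le y^3/2$, $R+2\le y$ and $\gamma=y^{-6}$. The failure probability is therefore at most $y^{-2}\le\eta/n$.

Finally, $\hat m_V(c)$ is computed from $I_V$ and the stage-$j$ randomness with index $a\ge1$. That randomness is independent of $(I_V,V)$, which proves the second claim. ∎

### A.5 PUTTING THEM TOGETHER

Fix an auxiliary $W\in PA_Y$ and a value $z$, and let $g=\mathbf 1[W=z]$. For a random object $O$, write $\mathrm{mse}(O)=\mathbb E\,\mathrm{Var}(g\mid O)$. This is the least mean squared error in predicting $g$ from $O$.

For $0\le j<\mathrm{ht}(W)$, let $\mathcal B_j$ consist of the variables in the subtree of $W$ that have height at most $j$ and whose child has height greater than $j$. Put
$$O_j=(\Omega_V,\hat m_V(c))_{V\in\mathcal B_j}.$$
Then $O_0$ is equivalent to the restriction of $c$ to $\mathcal C_W$. We claim that for $j\ge1$,
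$$\mathrm{mse}(O_j)\le\mathrm{mse}(O_{j-1})+3\eta.\tag{5}$$

For $V\in\mathcal B_j$, define fine information $I_V^+$ and coarse information $I_V^-$ as follows.

- If $\mathrm{ht}(V)<j$, both equal $(\Omega_V,\hat m_V(c))$.
- If $\mathrm{ht}(V)=j$, set $I_V^+=(I_V,\hat m_V(c))$. Set $I_V^-=(\text{good},\hat m_V(c))$ when $V$ is good, and $I_V^-=(\text{bad},I_V^+)$ otherwise.

In each case $I_V^-$ is a function of $I_V^+$. Write $I^\pm=(I_V^\pm)_{V\in\mathcal B_j}$. We make three comparisons.

First, $I^+$ determines $O_{j-1}$. Indeed, $I_V$ contains the $\Omega$'s of the parents of $V$, and it determines $S_V(c)=S_V(c^*)$. Thus $\mathrm{mse}(I^+)\le\mathrm{mse}(O_{j-1})$.

Second, by (Ind), the pairs $(I_V^+,V)$ are independent. They remain so given $I^-$, since each $I_V^-$ concerns only one pair. Given $I^-$, the conditional distribution of $V$ given $I_V^+$ lies in a set of diameter at most $6\eta$. For good $V$ of height $j$, this follows from the second claim of Lemma A.5. In the other cases the set is a single point. Also, $W$ is generated from $(V)_{V\in\mathcal B_j}$ using independent noise. Lemma A.2 therefore gives
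$$\mathrm{mse}(I^-)-\mathrm{mse}(I^+)=\mathbb E\,\mathrm{Var}\big(\mathbb E[g\mid I^+]\,\big|\,I^-\big)\le\tfrac32\eta.$$

Third, from $O_j$ we can guess $I^-$ by assuming that every variable of height $j$ is good. By Lemma A.5, the guess is wrong with probability at most $\eta$. Applying the optimal $[0,1]$-valued predictor to this guess shows that $\mathrm{mse}(O_j)\le\mathrm{mse}(I^-)+\eta$. This proves (5).

Now $I_W$ determines $O_{\mathrm{ht}(W)-1}$, and $W$ is independent of $I_W$ given $\mathcal C_W$. By orthogonality and (5),
$$\mathbb E\big(\mathbb P(W=z\mid I_W)-m_W(c)(z)\big)^2=\mathrm{mse}(I_W)-\mathrm{mse}(O_0)\le3h\eta.$$
Take square roots, sum over $z$, and apply Lemma A.5 to $W$. This gives
$$\mathbb E\,\mathrm{TV}(\hat m_W(c),m_W(c))\le\tfrac k2\sqrt{3h\eta}+4\eta\le\frac{\varepsilon}{4d}.$$
For main $W$ the error is zero. By Lemma A.1, the expected regret is at most $\varepsilon$ when $C_0$ is large enough.

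It remains to count rounds. Since $\ln n\le h\ln d$, each of $1/\eta$, $\ln(1/\gamma)$, $R$, $J$, $\ln B$, $L$, $1/\delta$ and $N$ is at most $(kdh/\varepsilon)^{O(1)}$. There are at most $T_0+h(J+1)R$ standard rounds and $h^2JN(3k/\delta)^{kd}$ targeted rounds. ∎

## B APPENDIX: PROOF OF THEOREM 3.2

All norms are $L^2$ norms under the true model. Put $D=k^d$, $J=\lfloor T/(2hD)\rfloor$ and $\lambda=1+D/J$. We may assume $J\ge hD$, since otherwise the claimed bound is trivial.

**The agent.** For each $V$, we construct a linear map $A_V$ from functions of $V$ to functions of $\mathcal C_V$. Its range $H_V$ has dimension at most $k$. For main $V$, the map is the identity.

For auxiliary $V$, let $b_1,\dots,b_r$ be an orthonormal basis of $E_V=\bigotimes_{W\in PA_V}H_W$. Thus $r\le D$. Draw contexts $c^1,\dots,c^r$ on $\mathcal C_V$ with joint probability
$$\frac1{r!}\det[b_a(c^i)]^2\prod_iP(c^i).$$
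Target them and observe values $v^1,\dots,v^r$ of $V$. For a function $g$, let $\mathcal Ig$ be the unique member of $E_V$ with $\mathcal Ig(c^i)=g(v^i)$ for all $i$. Define $A_V$ as the average of $J$ independent copies of $\mathcal I$.

Variables of equal height share rounds, so this takes at most $hDJ\le T/2$ rounds. Use the remaining rounds to compute $\hat r$, targeting contexts drawn from $P$.

**Step 1: one regression.** We recall the volume sampling calculation. Fix $E_V$, let $\Pi$ be the orthogonal projection onto it, and put $e=g(V)-\Pi g$. For independent copies $\xi^i$ of $(\mathcal C_V,V)$, expanding the determinants gives the identity
$$\mathbb E\big[\det[f_a(\xi^i)]\det[f'_a(\xi^i)]\big]=r!\det[\langle f_a,f'_b\rangle].$$
In particular, the sampling probabilities above sum to one.

Let $M=[b_a(c^i)]$, and let $M_a$ be $M$ with $b_a$ replaced by $e$. By Cramer's rule, the coefficient of $b_a$ in $\mathcal Ig-\Pi g$ is $\det M_a/\det M$. Recall that $e$ is orthogonal to $E_V$. By the identity, this coefficient has mean $\mathbb E[\det M\det M_a]/r!=0$ under our sampling rule. Its second moment is at most $\mathbb E[(\det M_a)^2]/r!=\|e\|^2$. Averaging $J$ copies gives
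$$\mathbb E\big[\|g(V)-A_Vg\|^2\mid E_V\big]\le\lambda\|g(V)-\Pi g\|^2.\tag{6}$$

**Step 2: relative errors do not add across parents.** Let $v_V(g)=\mathbb E\,\mathrm{Var}(g(V)\mid\mathcal C_V)$. We prove by induction that, for all $g$,
$$\mathbb E\|g(V)-A_Vg\|^2\le\lambda^{\mathrm{ht}(V)}v_V(g).\tag{7}$$
Both sides vanish for main $V$. For auxiliary $V$, put $t=\lambda^{1-\mathrm{ht}(V)}$. For each $W\in PA_V$, define self-adjoint operators on $L^2(W)$ by
$$\langle g,\Sigma_Wg\rangle=\|\mathbb E[g\mid\mathcal C_W]\|^2,\qquad\langle g,\Theta_Wg\rangle=\mathbb E\|\Pi_{H_W}g\|^2.$$
Both lie between $0$ and $\mathrm{Id}$. Since $A_Wg\in H_W$, the induction hypothesis gives $t(\mathrm{Id}-\Theta_W)\preceq\mathrm{Id}-\Sigma_W$. Therefore
$$\bigotimes_W\Sigma_W\ \preceq\ \bigotimes_W\big((1-t)\mathrm{Id}+t\Theta_W\big)\ \preceq\ (1-t)\mathrm{Id}+t\bigotimes_W\Theta_W.\tag{8}$$
For the second inequality, diagonalize each $\Theta_W$ and repeatedly use, for $a,b\in[0,1]$,
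$$(1-t+ta)(1-t+tb)=1-t+tab-t(1-t)(1-a)(1-b)\le1-t+tab.$$

The spaces $H_W$ are independent, as are the subtrees. So (8) says that every function $G$ of $PA_V$ satisfies
$$\mathbb E\|G-\Pi G\|^2\le t^{-1}\,\mathbb E\,\mathrm{Var}(G\mid\mathcal C_V).$$
Take $G=\mathbb E[g(V)\mid PA_V]$. The remainder $g(V)-G$ is orthogonal to all functions of $(PA_V,\mathcal C_V)$. Adding its squared norm gives $\mathbb E\|g(V)-\Pi g\|^2\le t^{-1}v_V(g)$. Together with (6), this proves (7).

**Step 3: regret.** Let $W\in PA_Y$. By (7) and orthogonality,
$$\mathbb E\|A_W\mathbf 1_z-m_W(\cdot)(z)\|^2\le(\lambda^h-1)\,\mathbb P(W=z)\le\frac{2hD}J\,\mathbb P(W=z).$$
Let $\hat m_W(c)$ be a distribution nearest in $\ell_1$ to $(A_W\mathbf 1_z(c))_z$. This at most doubles the $\ell_1$ error, so
$$\mathbb E\,\mathrm{TV}(\hat m_W(c),m_W(c))\le\sqrt{2khD/J}=O\big(hD\sqrt{k/T}\big).$$
Lemma A.1 completes the proof. ∎

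## C APPENDIX: PROOF OF THEOREM 3.3

A *row* is a pair $(V,z)$, where $V$ is auxiliary and $z$ is a value of $PA_V$. There are fewer than $nk^d$ rows. The *reach* of a row is $\rho=\max_c\mathbb P(PA_V=z\mid c)$. Put $\theta_j=(nk^d)^jT^{-2/3}$. Call the row *heavy* if $\rho\ge\theta_{\mathrm{ht}(V)}$, and *light* otherwise. Below, *negligible* means $\exp(-\Omega(T^{1/3}))$, with constants depending only on $\mathcal G$ and $k$.

**The agent.**

1. Use a third of the budget on standard rounds to compute $\hat r$.
2. Spread another third evenly over all $k^n$ contexts. For each row, select a context that produced $PA_V=z$ most often.
3. For each row, target its selected context on $\mathcal C_V$ for $N=\lfloor T/(3hk^d)\rfloor$ rounds. Different variables of equal height share rounds. Store the values of $V$ from those of the row's rounds in which $PA_V=z$.
4. Estimate each row by the empirical distribution of its store, using a fixed default value if the store is empty. Compute $\hat m_W$ in this estimated model, and return (2).

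By Chernoff's bound, except with negligible probability, every heavy row has a selected context that reaches it with probability at least $\rho/2$, and has a store of size at least $N\rho/4$. Given the store sizes, all stored values are independent draws from their true rows. This is because a stored value affects no other stored value or store size.

**Replay.** Fix $c$ and an auxiliary $W\in PA_Y$. Simulate $M=\lfloor N/16\rfloor$ users with context $c$, one after another, generating each user's variables by increasing height. When a user needs a row, it reads the next stored value. An exhausted store restarts from its beginning, and an empty store yields the default. Let $\bar m$ be the empirical distribution of $W$ over these users.

Condition on the stores as multisets. Their orders are then independent and uniform. The row and position that a given user reads at $V$ depend only on the stores of the proper ancestors of $V$. So each simulated user has exactly the distribution of the estimated model. Thus $\hat m_W(c)$ is a conditional expectation of $\bar m$, and Jensen's inequality gives
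$$\mathbb E\,\mathrm{TV}(\hat m_W(c),m_W(c))\le\mathbb E\,\mathrm{TV}(\bar m,m_W(c)).$$

Now modify the simulation by extending each heavy store with fresh draws, so that it never restarts. Condition on the light stores and all store sizes. Given the earlier users, each user follows the true model until it first needs a light row. We can therefore couple the users with $M$ independent true users up to that point.

A true user needs a light row of height less than $j$ with probability at most $nk^d\theta_{j-1}=\theta_j$. This has two consequences.

- Each simulated user differs from its true partner with probability at most $\theta_h$.
- Each simulated user needs a given heavy row with conditional probability at most $2\rho$.

Since $2\rho M\le N\rho/8$, the second consequence and Chernoff's bound show that no heavy store is exhausted, except with negligible probability. The two simulations then coincide. Hence
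$$\mathbb E\,\mathrm{TV}(\bar m,m_W(c))\le\tfrac12\sqrt{k/M}+\theta_h+\text{negligible}.$$
The last two terms are $o(T^{-1/2})$ uniformly over models. The first is $O(\sqrt{hk^{d+1}/T})$. Lemma A.1 completes the proof. ∎

## D APPENDIX: PROOFS FOR SECTION 4

All variables take values in $\{0,1\}$.

### D.1 MODELS WITH BIASED COINS

**Lemma D.1.** *Put $\Delta=\frac1{20}\min\{1,\sqrt{m/T}\}$. Consider models indexed by $\theta\in\{\pm1\}^m$, with a common $P$, in which $\theta$ enters only through tosses of coins with means $\frac12+\theta_i\Delta$. Suppose that:*

*(i) every round available to the agent tosses at most four of these coins in expectation;*

*(ii) there are disjoint context sets $A_1,\dots,A_m$, each of probability at least $1/(3m)$, such that on $A_i$ action $1$ has mean $\frac12+\theta_i\Delta$ and action $0$ has mean $\frac12$.*

*Then some $\theta$ forces expected regret at least $\Delta/12$.*

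*Proof.* We use Assouad's method. Reveal all tosses to the agent, and let $N_i$ count the tosses of coin $i$. Flipping $\theta_i$ changes the distribution of the transcript by at most $9\Delta^2\,\mathbb E_\theta N_i$ in KL divergence. The average of this over $i$ and $\theta$ is at most $36\Delta^2T/m\le0.09$. By Pinsker's and Jensen's inequalities, the average TV distance is at most $1/2$.

So, averaged over $i$, $\theta$ and contexts in $A_i$, the policy errs with probability at least $1/4$. Each error costs $\Delta$, and (ii) gives the bound. ∎

In the next three constructions, the reward of action $0$ is a fair coin. The stated rule for $Y$ applies to action $1$.

*Proof of Theorem 4.1(a).* Take a path $V_1\to\dots\to V_h=Y$ with $\mathrm{ht}(V_j)=j$. By (A), for each $j$ there is a main variable $C_j$ whose route to $Y$ first meets this path at $V_j$. Let the intervening variables copy $C_j$, and set all other auxiliary variables off the path to zero.

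Put $V_0=0$. If $V_{j-1}=1$, set $V_j=1$. Otherwise, let $V_j$ be a toss of coin $j$ when $C_j=1$, and zero when $C_j=0$. Tossing stops at the first success, so (i) holds at every context.

Let each main variable equal $1$ with probability $1/(h+1)$. Let $A_i$ be the event that $C_i$ alone among $C_1,\dots,C_h$ equals $1$. Then $P(A_i)\ge1/(eh)$, and Lemma D.1 applies with $m=h$. ∎

*Proof of Theorem 4.1(b).* Let each main variable equal $1$ with probability $1/(n+1)$. Let each auxiliary variable, and $Y$, be the OR of its inputs, where a main input $C_i=1$ is first replaced by a toss of coin $i$. A standard round tosses at most one coin in expectation. Let $A_i$ be the event that only $C_i$ equals $1$. Lemma D.1 applies with $m=n$. ∎

*Proof of Proposition 4.2.* Let $m=2^r$, and take $r$ fair main bits. For each nonempty binary string $s$ of length at most $r$, add an auxiliary variable indicating that the main bits begin with $s$. Its parents are main bit $|s|$ and, if $|s|>1$, the indicator of the preceding prefix.

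Feed the $m$ full-length indicators into a complete binary OR tree with coins, as in part (b). Exactly one of them is on, so every round tosses at most one coin. Apply Lemma D.1 with the $m$ individual contexts as the sets $A_i$. ∎

### D.2 MODELS WITH HIDDEN KEYS

**Lemma D.2.** *Suppose $\mathcal G$ has $s$ auxiliary variables of height $\ell\ge1$, and $T\le\frac12\min\{s,(4/3)^\ell\}$. Then every agent that only targets and does not know $P$ has expected regret at least $1/16$ in some model.*

*Proof.* Call these $s$ variables *locks*. For each lock, choose a path $V_1\to\dots\to V_\ell$ ending at it, with main inputs $C_1,\dots,C_\ell$ routed as in the proof of Theorem 4.1(a). Give the lock an independent uniform key $\theta\in\{0,1\}^\ell$, and set
$$V_j=V_{j-1}\wedge\mathbf 1[C_j=\theta_j].$$
Here $V_0$ is private noise of $V_1$, which equals $1$ with probability $1/s$ in each round. Call this event a *spark*. The lock *opens* when $V_\ell=1$.

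Pass the OR of the locks toward $Y$, and set unused auxiliary variables to zero. Draw a uniform action $x^*$. Let $Y=1$ exactly when some lock opens and $x=x^*$.

Under $P$, let each $C_j$ match its key bit except with probability $1/(2n)$, and let unused main variables be fair. With probability at least $1/2$, a user matches all keys. For such a user, $x^*$ has mean reward $1-(1-1/s)^s\ge1/2$, and the other action has mean zero.

The outcome of a targeted round does not involve $P$. Consider one lock. Its bit $\theta_j$ is consulted only when $V_{j-1}=1$. The first time this happens, the agent's choice of $C_j$ is wrong with probability $1/2$, independently of the past. We may therefore generate the key from independent fair bits that specify which first guesses are wrong. These bits are independent of the sparks.

Let $w\sim\mathrm{Bin}(\ell,1/2)$ be their sum. Each wrong first guess uses up a spark, so opening the lock requires at least $w+1$ sparks. Given $w$, this has probability at most $(T/s)^{w+1}$. The probability that any lock opens during training is thus at most
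$$s\,\mathbb E(T/s)^{w+1}=T\Big(\frac{1+T/s}2\Big)^\ell\le T(3/4)^\ell\le\frac12.$$

If no lock opens, $x^*$ remains uniform given the transcript and the keys. The average regret is then at least $1/8$. Overall it is at least $1/16$. ∎

*Proof of Theorem 4.1(c).* If $T\le h$, use part (a). Otherwise $h<T\le\frac13n^{1/(11\ln d)}\le\frac13n^{1/3}$, which also forces $n\ge d^3$. Put $\ell=\lfloor\frac13\log_dn\rfloor$, so that $1\le\ell<h$. Let $s$ be the number of variables of height $\ell$.

Every variable of height at least $\ell$ lies on the path to $Y$ from a variable of height exactly $\ell$. There are therefore at most $sh$ such variables. Each has at most $d$ parents of height less than $\ell$, and each of those parents has at most $d^{\ell-1}$ main variables in its subtree. Hence $n\le shd^\ell$, which gives $s\ge n^{1/3}$. Also, $(4/3)^\ell\ge\frac34n^{1/(11\ln d)}$. Lemma D.2 now applies.

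For the final claim, take a complete binary tree with $s=2^r$ leaves. Replace each leaf by a path of $\ell=3r$ auxiliary variables. Give the first variable on each path two main parents, and give each later one a single main parent. Then $n=s(3r+1)$, $h=4r$ and $(4/3)^\ell\ge s$. Lemma D.2 applies for all $T\le s/2$, and $s/2\ge n/(8\log_2n)$. ∎

### D.3 TIGHTNESS FOR STANDARD INTERACTIONS

Play $T$ standard rounds with uniform actions. Estimate every auxiliary conditional distribution by adding one to each count.

If $N\sim\mathrm{Bin}(T,p)$, then $\mathbb E[p/(N+1)]\le1/(T+1)$. Together with Jensen's inequality, this shows that an add-one estimate from $N$ draws has expected KL error at most $\ln\frac{N+k}{N+1}\le\frac{k}{N+1}$.

Apply the same binomial bound to the number of visits to each parent configuration. By the chain rule, the expected KL error for the joint distribution of the auxiliary variables given $c\sim P$ is at most $nk^{d+1}/T$. Pinsker's inequality and Lemma A.1 give expected regret $O(d\sqrt{nk^{d+1}/T}+\beta_T)$. ∎
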